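# Optimal Transport Flow Matching Has a Smooth Potential on Generic Data Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector field of Optimal Transport Conditional Flow Matching (OT-CFM) is determined by an extended Brenier potential. Analyses under the manifold hypothesis have had to assume that this potential is smooth along the data manifold. We prove that it is, to any prescribed order, for generic manifolds in high ambient dimension. For every $m$ and every non-integer $\sigma>2$, there is $d_0$ with the following property. For a generic embedding of a closed $m$-manifold in $\mathbb R^d$ with $d\ge d_0$, and for every positive $C^\sigma$ density on it, the potential of the transport from $N(0,I_d)$ is $C^{\sigma+2}$ on the entire manifold. No convexity, curvature or topological condition is required. This is a global Schauder theorem for the nonlocal Monge–Ampère equation of transport between unequal dimensions. The conclusion fails for the round circle, where an analytic density has a potential that is not $C^3$. As consequences, we obtain partial smoothness at every data point and approximation by straight flows at a rate governed by the intrinsic dimension.

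## 1 Introduction

Flow matching [2] generates data by integrating a vector field fitted to line segments between noise and data. In OT-CFM [3, 4], the endpoints of the segments are paired by quadratic optimal transport (OT).

Fukumizu et al. [1] studied OT-CFM for data on a low-dimensional manifold $M\subset\mathbb R^d$. They expressed the population vector field through the proximal operator of an extended Brenier potential $\phi$. From this expression they derived terminal Lyapunov exponents and neural approximation rates. Both results rest on assumptions about the unknown $\phi$. The first needs partial smoothness relative to $M$, and the second needs high-order Hölder regularity of $\phi|_M$.

Whether these assumptions follow from properties of the data is a basic question in OT. In equal dimensions, Caffarelli's theory [7] gives the potential two more derivatives than the densities, under a convexity assumption. In unequal dimensions the potential solves a *nonlocal* equation, found by McCann and Pass [5]. They left even second-order smoothness open. Their higher regularity results apply when the equation reduces to a local one.

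This paper proves the full gain of two derivatives for the nonlocal equation. The obstruction to smoothness is a tie, in which several points of $M$ compete for the same noise vector. We show that ties among many points are quantitatively rare when affine functions can interpolate jets on $M$. This interpolation property is generic when $d$ is large relative to $m$. High ambient dimension therefore takes the place of convexity.

The contributions are as follows.

- We prove that $\phi|_M\in C^{\sigma+2}$ for every positive $C^\sigma$ density, under one generic condition on the embedding (Theorem 3.1).
- We show that some condition on the embedding is needed, even for analytic data (Proposition 2.2).
- We deduce partial smoothness everywhere, smoothness of the Brenier map on an open set of full measure, and an approximation rate for straight flows (Corollary 4.1).

## 2 Formulation of OT onto a Manifold via Subgradient Fibers

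### 2.1 The potential and its equation

Throughout, $P_0=N(0,I_d)$ has density $\gamma$, and the target satisfies:

- **(M)** $M\subset\mathbb R^d$ is a compact $C^\infty$ submanifold without boundary, of dimension $1\le m<d$. We put $q=d-m$.
- **(D)** $P_1=g\,\mathrm{vol}_M$, where $g>0$ and $g\in C^\sigma(M)$ for a non-integer $\sigma>2$.

Let $\nabla\Psi$ be the Brenier map from $P_0$ to $P_1$, with $\Psi(0)=0$, and let $\phi=\Psi^*$. By [1, Lemma 2.1], the OT-CFM vector field is
$$u_t(x)=\frac{\operatorname{prox}_{\lambda_t\phi}(x/t)-x}{1-t},\qquad \lambda_t=\frac{1-t}{t}.$$
Since $\nabla\Psi\in M$ a.e., we have $\Psi(x)=\max_{z\in M}\{\langle x,z\rangle-\phi(z)\}$. Thus $\phi|_M$ determines the flow.

For $\psi\in C(M)$, let $T_\psi(x)$ maximize $\langle x,\cdot\rangle-\psi$ on $M$. The maximizer is unique for a.e. $x$. The *slack* of $x$ at $y\in M$ is the function
$$z\mapsto\psi(z)-\psi(y)-\langle x,z-y\rangle\quad\text{on }M.$$
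The *fiber* $\partial\psi(y)$ is the closed convex set of those $x$ whose slack is nonnegative. For $\psi=\phi$ it is the usual subdifferential.

Gradients of functions on $M$ are tangential. Write
$$\delta_y\psi=\psi-\psi(y)-\langle\nabla\psi(y),\cdot-y\rangle,\qquad v_a=\langle a,y-\cdot\rangle\quad(a\in N_yM),\qquad \omega_y=|\cdot-y|^2 .$$
If $\psi$ is differentiable at $y$, points of the fiber have the form $x=\nabla\psi(y)+a$, with slack $\delta_y\psi+v_a$. If $\psi$ is twice differentiable at $y$, let $A_x$ be the Hessian of this slack at $y$, and set
$$\mathcal J[\psi](y)=\int_{\partial\psi(y)}\det A_x\,\gamma(x)\,d\mathcal H^q(x).$$
The equation of [5] is $\mathcal J[\phi]=g$. It is nonlocal because the fiber depends on all values of $\phi$.

### 2.2 Ample embeddings

Call $M$ *$k$-ample* if, at any $k$ distinct points of $M$, arbitrary $k$-jets can be matched simultaneously by the restriction of an affine function on $\mathbb R^d$. Our geometric assumption is:

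- **(A)** $M$ is $(2n_0+2)$-ample, where $n_0=\max\{2m,\lfloor\sigma\rfloor+1\}$.

**Proposition 2.1.** *Let $D=k\binom{m+k}{m}$ and $d\ge D+km$. Among the smooth embeddings of any closed $m$-manifold into $\mathbb R^d$, the $k$-ample ones form a dense $G_\delta$ set.*

*Proof.* The condition is open on each compact set of distinct $k$-tuples, so it defines a $G_\delta$ set.

Given an embedding $\iota$, consider $\iota+P\circ\iota$, where $P:\mathbb R^d\to\mathbb R^d$ is polynomial of degree at most $k(k+1)$. Polynomials of this degree interpolate $k$-jets at $k$ points. If ampleness fails, then for some tuple a unit covector on the $D$-dimensional jet space annihilates all $d$ coordinate functions. For a fixed tuple and covector, this imposes $d$ independent affine conditions on $P$. Tuples and unit covectors form a manifold of dimension $km+D-1<d$. The bad $P$ therefore form a null set. ∎

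In particular, any data manifold becomes ample after an arbitrarily small perturbation in enough additional coordinates.

### 2.3 An example without ampleness

**Proposition 2.2.** *Let $M=\mathbb S^1\subset\mathbb R^2$ and $g(\theta)=(1+\frac12\cos3\theta)/2\pi$. Then $\phi|_M\notin C^3$.*

Three fibers meet at the origin, and this tie prevents a continuous third derivative. The proof is in Appendix A.

## 3 Analysis of the Smoothness of the Potential

Constants $C,c>0$ may change from line to line. They depend only on $M$, $\sigma$ and $\|\log g\|_{C^\sigma}$.

**Theorem 3.1.** *Under (M), (D) and (A), we have $\phi|_M\in C^{\sigma+2}(M)$ and $\|\phi\|_{C^{\sigma+2}(M)}\le C$.*

The proof has three stages, each stated under the assumptions of the theorem. Call $y\in M$ *$(R,\rho)$-regular* for $\psi$ if some $x$ with $|x|\le R$ has slack at least $\rho\,\omega_y$.

**Proposition 3.2.** *We have $\|\phi\|_{C^{1,1}(M)}\le C$, and every point of $M$ is $(C,c)$-regular for $\phi$.*

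**Proposition 3.3.** *We have $\|\phi\|_{C^{2+\alpha_0}(M)}\le C$ for some $\alpha_0\in(0,1)$ with the same dependence as $C$.*

**Proposition 3.4.** *Suppose $\|\phi\|_{C^{s+2}(M)}\le C$ for a non-integer $s\in(0,\sigma)$, and put $\delta=\min\{s,1/(4s+4)\}$. Then $\|\phi\|_{C^{s'+2}(M)}\le C_{s,s'}$ for every non-integer $s'\in(s,\min\{\sigma,s+\delta/2\}]$.*

*Proof of Theorem 3.1.* Start from $s=\alpha_0$ and apply Proposition 3.4 repeatedly. Since $\delta\ge\min\{\alpha_0,1/(4\sigma+4)\}$, finitely many steps reach $\sigma$. ∎

All three stages use the volume bound on ties in Lemma B.2.

In the first stage (Appendix C), this bound shows that a degenerate fiber is thin in many directions. The equation then forces a very large Hessian. A maximum principle bounds the Hessian by a smaller power of the degeneracy, and the two estimates exclude degenerate fibers.

The second stage (Appendix D) is an Evans–Krylov argument.

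In the third stage (Appendix E), we cut the fiber into pieces and move each piece by its own affine change of variables. This shows that the nonlocal part of $\mathcal J[\phi]$ is smoother than $D^2\phi$.

## 4 Smooth Potentials and Population OT-CFM

**Corollary 4.1.** *Assume (M), (D) and (A).*

1. *$\phi$ is $C^2$-partly smooth relative to $M$ at every point of $M$.*
2. *The set $\mathcal O=\bigcup_{y\in M}\operatorname{ri}\partial\phi(y)$ is open and has full measure. On it, $\nabla\Psi$ is a $C^{\sigma+1}$ submersion onto $M$.*
3. *If $\|\psi-\phi\|_{C^2(M)}\le1$, then $(T_\psi)_\#P_0$ has a density within $C\|\psi-\phi\|_{C^2(M)}$ of $g$ in $L^\infty$.*

*Proof.* (1) For a convex function, partial smoothness requires three things: $\phi|_M\in C^2$, a fiber that spans a translate of $N_yM$, and continuity of the fibers along $M$ [1, Sec. 3.2].

We have $|v_a|\le C|a|\omega_y$, and by Proposition 3.2 each fiber has a point with slack at least $c\,\omega_y$. So each fiber has dimension $q$, and its relative interior consists of the points whose slack dominates a positive multiple of $\omega_y$. By (D.2) below and $\phi\in C^3$, these points persist when $y$ moves. This gives inner semicontinuity. Outer semicontinuity follows from continuity of $\phi$.

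(2) For $x\in\mathcal O$ the maximizer is unique and nondegenerate, which is an open condition. The implicit function theorem gives the regularity and the derivative $A_x^{-1}\Pi_{T_yM}$. Relative boundaries of fibers are $\mathcal H^q$-null, so the area formula gives $P_0(\mathcal O)=1$.

(3) By the area formula, the density is $\mathcal J[\psi]$. The slacks for $\psi$ and $\phi$ with the same $a$ differ by at most $C\|\psi-\phi\|_{C^2}\,\omega_y$. Apply (B.2). ∎

Parts 1 and 2 verify assumptions (PS) and (ND) of [1] for every initial point in $\mathcal O$. By [1, Theorem 3.2], these trajectories have terminal Lyapunov exponents $0$ in tangent directions and $-1$ in normal directions.

In part 3, take for $\psi$ a spline approximation of $\phi$ with $P$ coefficients. The resulting flow is exactly straight, ends on $M$, and has density error $O(P^{-\sigma/m})$.

## 5 Related work

**OT flow matching.** The closest work is [1]. Convergence of minibatch couplings to the population coupling is studied there and in [12].

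**Regularity of OT.** In equal dimensions, global regularity depends on convexity and on the Ma–Trudinger–Wang condition [7, 8, 9]. Without them one has partial regularity [10] and bounds on the singular set [11]. In unequal dimensions, [5, 6] obtain smoothness when the equation is local, chiefly for one-dimensional targets. We know of no earlier Schauder theory of arbitrary order for the nonlocal equation.

**Sources of the techniques.** The first stage combines Caffarelli's second differences [13], a subsolution barrier as in [15], McCann's transport proof of the Prékopa–Leindler inequality [14], and a tube argument like Loeper's [9]. The second follows the Evans–Krylov scheme, whose nonlocal form is due to Caffarelli and Silvestre [16], with sliding paraboloids as in [17, 18]. The successive minimization in Lemma B.2 resembles the helix processes of Azaïs and Wschebor [19]. Kergin interpolation was used to treat colliding points of Gaussian fields in [20].

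## 6 Conclusions

For a generic manifold in high ambient dimension, the extended Brenier potential has two more derivatives than the data density. The smoothness of the potential assumed in [1] is thus a consequence of smoothness of the data.

Our threshold for $d$ is exponential in $m$ and is probably far from optimal. The theorem treats the Gaussian source and $\sigma>2$. It does not assert global continuity of the Brenier map, which the minibatch rate in [1] also assumes.

## Appendix A. The example on the circle

*Proof of Proposition 2.2.* Suppose $\phi\in C^3$, and write $e_\theta=(\cos\theta,\sin\theta)$. As in [1, Appendix A], the fiber at $\theta$ is $\{\phi'(\theta)e_\theta^\perp+se_\theta:s\ge r(\theta)\}$, where
$$r(\theta)=\sup_{\eta\ne\theta}\frac{\phi(\theta)-\phi(\eta)+\phi'(\theta)\sin(\eta-\theta)}{1-\cos(\eta-\theta)}.$$
The function $r$ is continuous, so for every $\theta$,
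$$e^{-\phi'(\theta)^2/2}\int_{r(\theta)}^\infty(\phi''(\theta)+s)e^{-s^2/2}\,ds=1+\tfrac12\cos3\theta.\tag{A.1}$$

By uniqueness, $\phi$ is even and $2\pi/3$-periodic. At a global minimizer $\theta_0$ we have $r=0$, and hence $\sqrt{\pi/2}\,\phi''(\theta_0)=\frac12\cos3\theta_0$. We may therefore take $\theta_0\in[0,\pi/6]$.

Suppose $\theta_0>0$. A point outside the sector between the angles $\pm\theta_0$ strictly prefers one of these two minimizers to every point of the open arc between them. The arc then has mass at most $\theta_0/\pi$, although $g>1/2\pi$ on it. Hence $\theta_0=0$ and $\phi''(0)>0$.

The implicit function theorem applied to (A.1) now makes $r$ differentiable at $0$. But the choices $\eta=\pm2\pi/3$ give $r(\theta)\ge c|\theta|+o(|\theta|)$, while $r(0)=0$. This is a contradiction. ∎

## Appendix B. Interpolation and the volume of ties

Fix $y\in M$ and write $\omega=\omega_y$. For nodes $\mathbf z\in M^n$, with repetitions allowed, put $\pi_{\mathbf z}=\prod_i|\cdot-z_i|$.

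**Lemma B.1.** *Let $0\le n\le n_0$. The following hold uniformly in $y$ and $\mathbf z\in M^n$.*

1. *There is a linear map $\Pi$ from $\{f\in C^{n+2}(M):f(y)=0,\ \nabla f(y)=0\}$ to $N_yM$ with $|\Pi f|\le C\|f\|_{C^{n+2}}$ and $|f-v_{\Pi f}|\le C\|f\|_{C^{n+2}}\,\omega\pi_{\mathbf z}$.*
2. *For $f\in C^n(M)$ there is $a\in N_yM$ with $|a|\le C\|f\|_{C^n}$ and $|\omega f-v_a|\le C\|f\|_{C^n}\,\omega\pi_{\mathbf z}$.*
3. *There is $r_0>0$ such that, if a union $U$ of at most $n_0+2$ balls of radius $r_0$ in $M$ contains $y$ and the nodes, then $\frac12\omega\pi_{\mathbf z}^2\le v_a\le2\omega\pi_{\mathbf z}^2$ on $U$ for some $a\in N_yM$ with $|a|\le C$.*

*Proof.* Extend functions from $M$ to $\mathbb R^d$ by nearest-point projection and a cutoff. For nodes $w_1,\dots,w_l$ in a fixed ball, Kergin interpolation [21] is a uniformly bounded linear projection $\mathcal K$ from $C^l(\mathbb R^d)$ onto polynomials of degree less than $l$. It satisfies
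$$|f-\mathcal Kf|\le C\|D^lf\|_\infty\prod_i|\cdot-w_i|.$$

Put $k=2n_0+2$ and fix a tuple $W\in M^{n_0+2}$. For polynomials $P$ of degree at most $k$, choose an affine function $\ell_P$, linearly in $P$, with the same $k$-jets on $M$ at $W$. Extend $(\ell_P-P)|_M$ and cut it off at a small distance $r_W$ from $W$. This gives a function $e_P$ with
$$\ell_P=P+e_P\ \text{ on }U_W=\{z\in M:\operatorname{dist}(z,W)<r_W\},\qquad\|e_P\|_{C^k}\le C_Wr_W|P|.$$
Choose $r_W$ so that $C_Wr_W$ is as small as needed below. By compactness, there are finitely many $W$ and an $r_0>0$ such that the $r_0$-neighborhood of any tuple lies in one $U_W$.

For (1), use the nodes $(y,y,\mathbf z)$ and solve $P+\mathcal Ke_P=\mathcal Kf$ by a Neumann series. Since $\mathcal K(f-P-e_P)=0$, we get $|f-\ell_P|\le C\|f\|_{C^{n+2}}\omega\pi_{\mathbf z}$ on $U_W$. The bound also holds off $U_W$, where $\omega\pi_{\mathbf z}\ge c$. Finally $\ell_P=O(\omega)$, so $\ell_P=v_a$ for a normal vector $a$.

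For (2), apply (1) to $\omega\,\mathcal Kf$, where $\mathcal K$ now has nodes $\mathbf z$.

For (3), use each of $y,z_1,\dots,z_n$ twice, and put $P_0=\omega\pi_{\mathbf z}^2$. Solve $P+\mathcal Ke_{P_0+P}=0$. On $U_W$ we have $\ell_{P_0+P}-P_0=P+e_{P_0+P}$. The remainder estimate bounds this by $\frac12\omega\pi_{\mathbf z}^2$. ∎

Taking $f=1$ and the single node $z$ in part 2 gives
$$|\Pi_{N_yM}(z-y)|\ge c\,\omega(z)\qquad(z\in M).\tag{B.1}$$

Call a function $F$ *$(n,\varepsilon)$-positive* on a set if $F\ge\varepsilon\,\omega\pi_{\mathbf z}$ there for some $\mathbf z\in M^n$. If no set is named, the set is $M$.

**Lemma B.2 (ties are rare).** *Let $0\le n\le n_0$, $f\in C(M)$, $R\ge1$ and $0<\varepsilon\le\frac12$. The set of $a\in N_yM$ with $|a|\le R$ for which $f+v_a$ is nonnegative but not $(n,\varepsilon)$-positive has volume at most*
$$CR^q\varepsilon^{n+1}\log^n(1/\varepsilon).$$
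*The constant does not depend on $f$.*

*Proof.* **Localization.** Let $F=f+v_a$ be such a function, and put $D=1+\operatorname{diam}M$. Take a maximal $r_0/2$-separated subset of $\{F<\varepsilon D^n\omega\}$, and keep at most $n+1$ of its points. Let $U$ be the union of the $r_0$-balls around $y$ and around nearest points, in a fixed finite $r_0/4$-net, to the points kept.

If the separated set has at most $n$ points, then $F\ge\varepsilon\omega\pi_{\mathbf z}$ off $U$ for every $\mathbf z$. Otherwise, any $n$ nodes stay at distance at least $r_0/4$ from one of the $n+1$ points kept. In both cases $F$ is not $(n,C\varepsilon)$-positive on $U$.

There are boundedly many possible $U$, so fix one. By compactness of $M^n$, the failure already occurs on a member of a fixed increasing sequence of finite sets with dense union in $U\setminus\{y\}$. By monotone convergence, it suffices to prove a uniform bound for one finite set $Z\subset U\setminus\{y\}$ with more than $n$ points.

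**Successive minima.** For each $j\le n$ and $z_1,\dots,z_j\in Z$, fix a vector $b_j=b(z_1,\dots,z_j)$ from Lemma B.1(3), and put $Q_j=v_{b_j}$. Starting from $F_0=f+v_a\ge0$ on $Z$, define for $j=0,\dots,n$
$$\eta_j=\min_{Z\setminus\{z_1,\dots,z_j\}}F_j/Q_j,\qquad F_{j+1}=F_j-\eta_jQ_j,$$
and let $z_{j+1}$ attain the minimum. Then $F_{j+1}\ge0$ on $Z$, and it vanishes at $z_1,\dots,z_{j+1}$.

For fixed nodes, $\eta_j$ is a nonconstant affine function of $a$. After discarding finitely many hyperplanes, all $\eta_j$ are therefore positive. The nodes $z_1,\dots,z_n$ are then unique, because $F_j\ge\eta_jQ_j$ has no zeros besides $z_1,\dots,z_j$. Adding $\sum_jt_jb_j$ to $a$, with $t_j\ge0$, preserves these nodes and replaces $\eta_j$ by $\eta_j+t_j$. This map is an injective piecewise translation.

Given integers $l_j\ge0$, let $E$ be the set of $|a|\le R$ with $\eta_j\le2^{-l_j}$ whenever $l_j>0$. The choices $t_j\in2^{-l_j}\mathbb Z\cap[0,1)$ give disjoint copies of $E$ in the ball of radius $R+C$. Hence
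$$|E|\le CR^q\,2^{-\sum_j l_j}.$$

**Conclusion.** On $Z$ we have $F_0\ge\eta_jQ_j$ for each $j$. Taking the geometric mean of the bounds for $j$ and $n-j$ shows that $F_0$ is $(n,\frac12\sqrt{\eta_j\eta_{n-j}})$-positive on $Z$. Failure of $(n,C\varepsilon)$-positivity thus forces $\prod_j\eta_j\le C\varepsilon^{n+1}$. This event is covered by $O(\log^n(1/\varepsilon))$ sets $E$ with $2^{-\sum l_j}\le C\varepsilon^{n+1}$. ∎

Apply the case $n=0$ to $f+2\lambda R\omega$ and sum over dyadic $R$. For each fixed $l$ and every $\lambda>0$, this gives
$$\int\mathbf 1\{f+v_a\ge-\lambda(1+|a|)\omega,\ \ f+v_a\not\ge0\}\,(1+|a|)^le^{-|a|^2/2}\,da\le C_l\lambda.\tag{B.2}$$

## Appendix C. Proof of Proposition 3.2

Fix finitely many charts onto $B_5\subset\mathbb R^m$ whose balls $B_1$ cover $M$. Fix a cutoff $\chi$ that equals $1$ on $B_3$ and is supported in $B_4$. For small $e\in\mathbb R^m$, the map $\Phi_e(z)=z+\chi(z)e$ extends by the identity to a diffeomorphism of $M$.

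### C.1 The equation and comparison

Let $\mathcal D$ be the space of continuous functions on $M$ that agree with $C^2$ functions outside sets of arbitrarily small measure. Their derivatives are defined a.e., at density points of the coincidence sets. Semiconvex functions belong to $\mathcal D$ [22].

**Lemma C.1.**

1. *$\phi\in\mathcal D$, $\|\phi\|_{C^{1/2}(M)}\le C$, and $\mathcal J[\phi]=g$ a.e.*
2. *If $\psi\in\mathcal D$ and $S=\{\psi-\phi>b\}\ne\emptyset$, then $\mathcal J[\psi]\le g$ on a subset of $S$ of positive measure.*
3. *For $\psi_0,\psi_1\in\mathcal D$ and $0<t<1$, we have $\mathcal J[(1-t)\psi_0+t\psi_1]\ge\mathcal J[\psi_0]^{1-t}\mathcal J[\psi_1]^t$ a.e.*

*Proof.* The ball of radius $2^{-j}$ around $y$ has mass at least $c2^{-jm}$. It therefore contains a point $y_j$ with a subgradient of norm at most $C\sqrt{j+1}$. The subgradient inequalities give $|\phi(y_j)-\phi(y_{j+1})|\le C\sqrt{j+1}\,2^{-j}$. Together with lower semicontinuity, they also give $\phi(y_j)\to\phi(y)$. Comparing two such chains proves the Hölder bound, since $\min_M\phi=0$.

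Almost every fiber is nonempty. Where the fiber meets $\{|x|\le R\}$, the function $\phi$ equals $\max_{|x|\le R}\{\langle x,\cdot\rangle-\Psi(x)\}$, which is semiconvex in charts. Thus $\phi\in\mathcal D$.

The map $(y,a)\mapsto\nabla\psi(y)+a$ on the normal bundle has Jacobian $\det A_x$. By the area formula and a.e. uniqueness of maximizers, $\mathcal J[\psi]\,\mathrm{vol}$ is the restriction of $(T_\psi)_\#P_0$ to a set of full volume. This completes (1).

Adding the two optimality inequalities gives $(\psi-\phi)(T_\psi x)\le(\psi-\phi)(T_\phi x)$. Hence $\int_S\mathcal J[\psi]\le P_0(T_\psi\in S)\le\int_Sg$, which proves (2).

Part (3) is the Prékopa–Leindler inequality on $N_yM$. ∎

### C.2 Approximate concavity under diffeomorphisms

**Lemma C.2.** *Let $\psi\in\mathcal D$, $|e|=1$, $h>0$, $\Phi^\pm=\Phi_{\pm he}$ and $u=\frac12(\psi\circ\Phi^++\psi\circ\Phi^-)$. For a.e. $y$, the following holds. If both points $y^\pm=\Phi^\pm(y)$ are $(R,\rho)$-regular for $\psi$, with $R\ge\max\{1,\rho\}$ and $h\le c\rho/R$, then*
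$$\mathcal J[u](y)\ge e^{-Ch^2R^4/\rho^2}\sqrt{\mathcal J[\psi](y^+)\,\mathcal J[\psi](y^-)}.$$

*Proof.* **Coordinates.** Choose isometries $O_\eta:\mathbb R^q\to N_{\Phi_{\eta e}(y)}M$ smoothly in $\eta$. For $p\in T_y^*M$ and $a\in\mathbb R^q$, let $x_\eta(p,a)$ be the vector with normal part $O_\eta a$ for which
$$L_\eta(p,a)=\langle x_\eta(p,a),\Phi_{\eta e}(\cdot)-\Phi_{\eta e}(y)\rangle$$
has differential $p$ at $y$. Then $|x_\eta|^2=|p|_\eta^2+|a|^2$ for a smooth family of Euclidean norms $|\cdot|_\eta$. The $\eta$-derivatives of $L_\eta$ have zero 1-jet at $y$, so they are $O((|p|+|a|)\omega_y)$.

Write $d(\psi\circ\Phi^\pm)(y)=p\pm p'$, where $|p|,|p'|\le CR$. The three slacks, as functions based at $y$, are
$$F^\pm_a=\psi\circ\Phi^\pm-\psi(y^\pm)-L_{\pm h}(p\pm p',a),\qquad F_a=u-u(y)-L_0(p,a).$$
For $X,V\in\mathbb R^q$ and $Z=R+|X|$, Taylor expansion in $\eta$ gives
$$F_X\ge\tfrac12(F^+_{X+V}+F^-_{X-V})-C(h|V|+h|p'|+h^2Z)\,\omega_y.\tag{C.1}$$
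Let $a_0^\pm$ witness regularity, and let $a_0$ be their midpoint. Since $hR\le c\rho$, (C.1) gives $F_{a_0}\ge c\rho\,\omega_y$.

Put $f^\pm(a)=\mathbf 1\{F_a^\pm\ge0\}\det D^2F^\pm_a(y)\,\gamma(x_{\pm h}(p\pm p',a))$, and define $f$ in the same way from $F$. Then $\int f=\mathcal J[u](y)$. The masses $J^\pm=\int f^\pm$ are positive. Their product is $e^{O(h^2)}\mathcal J[\psi](y^+)\mathcal J[\psi](y^-)$, because the Jacobians of $\Phi^\pm$ have product $1+O(h^2)$.

We also have $f^\pm((a+a_0^\pm)/2)\ge2^{-m}e^{(|a|^2-R^2)/4}f^\pm(a)$. Integrating this shows that $f^\pm/J^\pm$ has fourth moment at most $CR^4$.

**Transport.** Write the optimal coupling of $f^+/J^+$ and $f^-/J^-$ as $(X+V(X),X-V(X))$. The field $V$ is a 1-Lipschitz gradient on $\mathbb R^q$. By McCann's change of variables [14], the midpoint $X$ has a density $\varrho$, and $\varrho=f^\pm(X\pm V)\det(I\pm DV)/J^\pm$ almost surely. Consequently
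$$\sqrt{f^+(X+V)f^-(X-V)}\ge\sqrt{J^+J^-}\,\varrho(X)\,e^{\|DV\|_{\rm HS}^2/2}.\tag{C.2}$$

**Correction.** The midpoint may lie outside the fiber of $u$, so we move it toward $a_0$. Set
$$\tau=\frac{C_1}{\rho}(h|V|+h|p'|+h^2Z),\qquad Y(X)=\frac{X+\tau a_0}{1+\tau}.$$
For large $C_1$, (C.1) gives $F_Y\ge(F^+_{X+V}+F^-_{X-V})/(2+2\tau)$. Moreover $|Y|^2\le|X|^2+\tau R^2$, and
$$\tfrac12(|p+p'|_h^2+|p-p'|_{-h}^2)\ge|p|^2+|p'|^2-ChR|p'|-Ch^2R^2.$$
Concavity of $\log\det$ now gives
$$f(Y)\ge\sqrt{f^+(X+V)f^-(X-V)}\;e^{(|V|^2+|p'|^2)/2-CR^2\tau}.\tag{C.3}$$

We have $|\nabla\tau|\le C(h\|DV\|_{\rm HS}+h^2)/\rho$. On the ball $\mathcal B=\{|X-a_0|\le c_1\rho/h\}$, with $c_1$ small, this gives $|\nabla\tau||X-a_0|\le\frac12$. There $Y$ is strictly increasing along rays from $a_0$, hence injective. Its Jacobian is at least $e^{-q\tau-2Z|\nabla\tau|}$.

Multiply this bound by (C.3) and use (C.2). The total exponent is at least
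$$\tfrac12(|V|^2+|p'|^2+\|DV\|_{\rm HS}^2)-\frac{ChZ^2}{\rho}(|V|+|p'|+\|DV\|_{\rm HS})-\frac{Ch^2Z^3}{\rho}\ \ge\ -\frac{Ch^2Z^4}{\rho^2}.$$
Thus $\int f\ge\sqrt{J^+J^-}\,\mathbb E[\mathbf 1_{\mathcal B}(X)e^{-Ch^2Z^4/\rho^2}]$. Finally, $\mathbb EZ^4\le CR^4$ and $\mathbb P(X\notin\mathcal B)\le Ch^2R^2/\rho^2\le\frac12$. Jensen's inequality conditional on $\mathcal B$ completes the proof. ∎

### C.3 A barrier and a two-point estimate

**Lemma C.3.** *Put $\phi_t=(1-t)\phi+t|\cdot|^2$ and $\ell=\log(\mathcal J[\phi_{1/2}]/g)$. For $0<t\le\frac12$ and a.e. $y$,*
$$\mathcal J[\phi_t](y)\ge g(y)e^{2t\ell(y)},\qquad\ell(y)\ge\tfrac18\operatorname{dist}(0,\partial\phi(y))^2-C.$$
*If $\ell(y)\le C_1$, then $y$ is regular for $\phi$, with constants that depend in addition only on $C_1$.*

*Proof.* The first inequality is Lemma C.1(3).

For the function $|\cdot|^2$, all points in a normal ball of fixed radius around $2y$ have slack at least $\omega_y/2$. Averaging this ball with any $x\in\partial\phi(y)$ gives $\mathcal J[\phi_{1/2}](y)\ge c\det(A_x+I)e^{-|x|^2/4}$. Inserting this bound on the determinant into $\mathcal J[\phi]=g$ yields
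$$\int_{\partial\phi(y)}e^{-|x|^2/4}\,d\mathcal H^q\ge ce^{-\ell(y)}.$$
This proves the second inequality.

If $\ell(y)\le C_1$, a bounded part of the convex fiber has volume bounded below. It therefore contains a $q$-ball of fixed radius. By (B.1), the center of this ball witnesses regularity. ∎

**Lemma C.4.** *If $x$ and $x'$ witness $(C,c)$-regularity of $y$ and $y'$ for $\phi$, then $\langle x-x',y-y'\rangle\le C|y-y'|^2$.*

*Proof.* Put $r^2=\langle x-x',y-y'\rangle+|y-y'|^2$. Consider the points $(1-\theta)x+\theta x'+b$, where $\theta\in[0,1]$, $|\Pi_{T_yM}b|\le r$ and $|\Pi_{N_yM}b|\le c'$ with $c'$ small.

Such a point is sent to the minimizer of the corresponding combination of the two slacks minus $\langle b,z-y\rangle$. This function is at most $r^2$ at $y$. Everywhere it is at least $c|z-y|^2-r|z-y|-Cr^2$. So all these points are sent to within $Cr$ of $y$.

Comparing masses gives $r^{m-1}|\Pi_{T_yM}(x-x')|\le Cr^m$. Hence $r^2\le Cr|y-y'|+C|y-y'|^2$. ∎

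### C.4 The maximum principle

Lift $P_1$ to $M_\epsilon=\{(z,\epsilon|z|^2):z\in M\}\subset\mathbb R^{d+1}$, with $0<\epsilon\le1$ and source $N(0,I_{d+1})$. All preceding lemmas hold uniformly in $\epsilon$, since the interpolants need not use the last coordinate. Until the final step, $\phi$ denotes the potential of the lifted problem.

Put $w=h^{-2}(\phi\circ\Phi^++\phi\circ\Phi^--2\phi)$. Let $B\ge1$, and take $h$ so small that $t=Bh^2\le\frac12$. Let $u$ be the average in Lemma C.2 for $\psi=\phi_t$. Then
$$|u-\phi-\tfrac12(1-t)h^2w|\le CBh^2.\tag{C.4}$$

By Lemma C.1(2), there is a point $y$, outside all exceptional null sets, at which $u-\phi$ is within $h^2$ of its maximum and $\mathcal J[u](y)\le g(y)$. Suppose that $y^\pm$ are $(R,\rho)$-regular for $\phi$, with $R\ge\max\{1,\rho\}$ and $h\le c\rho/R$. They are then $(CR,\rho/2)$-regular for $\phi_t$. Since $\log g\in C^2$, Lemmas C.2 and C.3 give
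$$B\,(\ell(y^+)+\ell(y^-))\le CR^4/\rho^2.\tag{C.5}$$

Suppose that (C.5) yields $\ell(y^\pm)\le C$. Let $x^\pm$ be the witnesses from Lemma C.3. Since $y^++y^--2y=O(h^2)$, Lemma C.4 gives
$$h^2w(y)\le\langle x^+,y^+-y\rangle+\langle x^-,y^--y\rangle\le Ch^2.$$
By (C.4), $w\le CB$ on $M$. If this holds for all small $h$ and all unit $e$, then $D^2\phi\le CB\,I$ on each coordinate ball $B_3$. We use this argument twice.

**A finite bound.** On $M_\epsilon$, the function $\epsilon|z-y|^2$ is affine with bounded coefficients. Hence $y^\pm$ are $(R,c\epsilon R)$-regular, with $R=C(1+\max_\pm\operatorname{dist}(0,\partial\phi(y^\pm)))$. Take $B=C_2\epsilon^{-2}$. Then (C.5) and Lemma C.3 give
$$cR^2-C\le\ell(y^+)+\ell(y^-)\le CR^2/C_2.$$
For large $C_2$, this bounds $R$ and both values $\ell(y^\pm)$. So there is a least finite $\Lambda\ge2$ with $D^2\phi\le\Lambda I$ on all the balls $B_3$.

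**A uniform bound.** At a.e. point, $\det A_x\le C(\Lambda+|x|)^m$ on the fiber. By the equation, the part of the fiber within radius $R=C\sqrt{\log\Lambda}$ has volume at least $c\Lambda^{-m}$.

Apply Lemma B.2 with $n=2m$ and $\varepsilon=c'\Lambda^{-2m/(4m+1)}$. For small $c'$, the exceptional volume is less than $c\Lambda^{-m}$. So some $x$ with $|x|\le R$ has slack $F\ge\varepsilon\omega\pi_{\mathbf z}$.

Lemma B.1(2) with $f=1$ gives $|a|\le C$ with $|\omega-v_a|\le C\omega\pi_{\mathbf z}$. Thus $F+c\varepsilon v_a\ge c\varepsilon\omega$, and a.e. point is $(CR,c\varepsilon)$-regular.

Now take $B=R^4/\varepsilon^2$. Then (C.5) bounds $\ell(y^\pm)$, and we obtain
$$\Lambda\le C(\log\Lambda)^2\,\Lambda^{4m/(4m+1)}.$$
Hence $\Lambda\le C$, uniformly in $\epsilon$. Almost every point is therefore $(C,c)$-regular, and by continuity so is every point. Bounded subgradients give semiconvexity in charts, so $\|\phi\|_{C^{1,1}}\le C$.

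**Removing the lift.** Along a subsequence $\epsilon\to0$, the potentials converge uniformly to a function $\phi_0$ with the same bounds. The maximizers converge for a.e. source point, so $(T_{\phi_0})_\#P_0=P_1$. By Brenier's uniqueness theorem, $\max_M\{\langle x,\cdot\rangle-\phi_0\}=\Psi(x)$. Since every fiber of $\phi_0$ is nonempty, $\phi_0=\Psi^*$ on $M$. ∎

## Appendix D. Proof of Proposition 3.3

### D.1 The equation near a point

Fix $o\in M$, and translate a chart in whose ball $B_1$ it lies so that $o=0$. From now on, $|z|$ is the coordinate norm on the translated $B_1$ and equals $1$ elsewhere on $M$. Thus $\omega=\omega_o$ is comparable to $|z|^2$.

Choose isometries $O_y:\mathbb R^q\to N_yM$ smoothly in $y$, and identify $N_oM$ with $\mathbb R^q$. For small $y$, put
$$F_{a,y}=(\delta_y\phi+v_{O_ya})\circ\Phi_y,$$
where $v_{O_ya}$ is based at $y$. For a family $F=(F_a)$, write
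$$I(F)=\int\mathbf 1\{F_a\ge0\}\det D^2F_a(0)\,e^{-|a|^2/2}\,da.$$
The equation becomes
$$I(F_{\cdot,y})=\tilde g(y)\quad\text{a.e.},\tag{D.1}$$
where $\tilde g$ is $g\,e^{|\nabla\phi|^2/2}$ times a smooth positive function.

Put $\phi[y,z]=\phi(y+z)-\phi(y)-D\phi(y)z$ in coordinates. Since $\phi\in C^{1,1}$,
$$F_{a,y}(z)-F_{a,y'}(z)=\mathbf 1_{|z|\le1/2}\,(\phi[y,z]-\phi[y',z])+O\big(|y-y'|(1+|a|)|z|^2\big).\tag{D.2}$$

**Lemma D.1.** *Let $F,F'$ be families of the above form, built from functions bounded in $C^{1,1}$ at points of twice differentiability. Suppose that $I(F)\ge c$, $I(F')\le I(F)+\lambda$, $F_0\le F'_0+\lambda\omega$, and $|(F_a-F_0)-(F'_a-F'_0)|\le\lambda|a|\omega$. Then $\|D^2F_0(0)-D^2F_0'(0)\|\le C\lambda$.*

*Proof.* We may assume $\lambda\le1$. The matrix $E=D^2(F_0'+\lambda\omega-F_0)(0)$ is positive semidefinite. By (B.2),
$$I(F')\ge\int_{F_a\ge0}\det(D^2F_a(0)+E)\,e^{-|a|^2/2}\,da-C\lambda.$$
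For positive definite $A$ we have $\det(A+E)\ge(1+\operatorname{tr}E/\|A\|)\det A$. A fixed ball of values of $a$ carries half of $I(F)$. Hence $I(F')\ge I(F)+c\operatorname{tr}E-C\lambda$. ∎

Let $w$ be the second difference from Appendix C.4, now on $M$ itself, with $h$ small. It is bounded uniformly in $h$. By Lemma C.2, the function $u=\phi+h^2w/2$ satisfies $\mathcal J[u]\ge(1-Ch^2)g$. Apply Lemma D.1 to $u$ and $\phi$ at a common base point. For a.e. $y$, we obtain
$$\delta_yw\le\lambda\omega_y\text{ on }M\ \text{ and }\ \lambda\ge1+|\nabla w(y)|\quad\Longrightarrow\quad\|D^2w(y)\|\le C\lambda.\tag{D.3}$$

### D.2 A weak Harnack inequality

Let $H=D^2\phi$. On $B_t$, let $\operatorname{osc}(t)$ be its essential oscillation, $Q_t$ its mean, and $m_e(t)$ the essential supremum of $\langle He,e\rangle$. Fix a small $r$ and put
$$\Omega=\Omega(r)=r^{1/2}+\sup_{r\le t\le1}(r/t)^{1/2}\operatorname{osc}(t).$$

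**Lemma D.2.** *There is $\nu>0$ such that, for $L\ge16$, $Lt\le r$ and $|e|=1$,*
$$m_e(t)-\langle Q_te,e\rangle\le C\Omega\Big(\frac{m_e(Lt)-m_e(t)}{\Omega}+L^{-2}\Big)^\nu.$$

*Proof.* Take $h\ll t$ and put $v=m_e(Lt)-w+\Omega/L^2$. Then $\Omega/L^2\le v\le2\Omega$ on $\overline B_{Lt/2}$. Elsewhere on $M$ we have $v(z)\ge-C\Omega|z|^2/(Lt)^2$.

We claim that there is a constant $K$ with the following property. If a ball $B\subset B_t$ contains a point where $v\le\mu$, then $|\{v\le K\mu\}\cap B|\ge c|B|$.

Let $\rho$ be the radius of $B$, put $\bar v=v+\mu$, and let $\beta\ge1$. For $p$ in the concentric half ball, minimize $\log\bar v+\beta|\cdot-p|^2/\rho^2$ over $\overline B_{Lt/2}$. A minimizer $y$ satisfies $|y-p|\le3\rho$ and $\bar v(y)\le2e^{4\beta}\mu$. In particular, it is an interior point.

With $\xi=D\log\bar v(y)=2\beta(p-y)/\rho^2$, we have
$$\bar v(z)\ge\bar v(y)\big(1+\langle\xi,z-y\rangle-\beta|z-y|^2/\rho^2\big)\quad\text{on }B_{Lt/2}.$$
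Together with the lower bound outside this ball, this verifies the hypothesis of (D.3) with $\lambda=C\beta\bar v(y)/\rho^2$. So at almost every such $y$,
$$-\frac{2\beta}{\rho^2}I\le D^2\log\bar v(y),\qquad D^2\log\bar v(y)+\xi\otimes\xi\le\frac{C\beta}{\rho^2}I.$$

These inequalities give $|y-p|\le C\rho/\sqrt\beta$, so $y\in B$ for a fixed large $\beta$. They also bound the Jacobian of the Lipschitz map $y\mapsto p=y+\rho^2D\log\bar v(y)/(2\beta)$ at these points. The area formula proves the claim.

We now use the ink-spots lemma [18, Lemma 2.1]. Suppose $E\subset E'\subset B_t$ are open, $|E|\le(1-c)|B_t|$, and every ball $B\subset B_t$ with $|B\cap E|>(1-c)|B|$ lies in $E'$. Then $|E|\le(1-c')|E'|$.

Applied to the sets $\{v>2K^j\inf_{B_t}v\}\cap B_t$, this gives geometric decay of their measures. Since $v\le2\Omega$, the mean of $v$ on $B_t$ is at most $C\Omega^{1-\nu}(\inf_{B_t}v)^\nu$. To finish, let $h\to0$, so that $w\to\langle He,e\rangle$ in $L^1(B_t)$. ∎

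### D.3 Decay of the oscillation

Fix small $\vartheta,\eta>0$ and a finite $\eta$-net of unit vectors. Take $L$ large, depending on $\eta$. As $t$ runs through $r/L,r/L^2,\dots$, each $m_e$ decreases by at most $\Omega$ in total. Within a number of steps depending only on $\eta$ and $L$, we therefore find $t$ with $m_e(Lt)-m_e(t)\le\Omega/L^2$ on the whole net. Lemma D.2 then gives
$$H\le Q:=Q_t+C\eta\Omega I\quad\text{on }B_t.$$

The function $\psi(z)=\frac12\langle Qz,z\rangle-\phi(z)$ is convex on $B_t$, and the mean of $\Delta\psi$ is at most $C\eta\Omega$. By the weak $(1,1)$ inequality, the maximal function of $\mathbf 1_{B_t}\Delta\psi$ is at most $C\eta\vartheta^{-m}\Omega$ on a subset of $B_{\vartheta t}$ of positive measure. Choose a point $y'$ of this subset at which $\phi$ is twice differentiable and (D.1) holds.

The mean value formula for the nonnegative convex function $\psi[y',\cdot]$ gives $\psi[y',z]\le C\eta\vartheta^{-m}\Omega|z|^2$ for $|z|\le t/4$. Hence, for $y\in B_{\vartheta t}$ and $|z|\le t/4$,
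$$\phi[y,z]-\phi[y',z]=\psi[y',z]-\psi[y,z]\le C\eta\vartheta^{-m}\Omega|z|^2.$$
For $t/4\le|z|\le1/2$, the same difference is at most $C|y-y'||z|\operatorname{osc}(2|z|)\le C\vartheta\Omega|z|^2$.

Since $\tilde g$ is Lipschitz and $t\le\Omega$, (D.2) and Lemma D.1 give
$$\|H(y)-H(y')\|\le C(\eta\vartheta^{-m}+\vartheta)\,\Omega\quad\text{for a.e. }y\in B_{\vartheta t}.$$
Choose first $\vartheta$ and then $\eta$ small. We obtain $\operatorname{osc}(\theta r)\le\Omega(r)/4$ for a fixed $\theta>0$. It follows that $\Omega(\theta r/16)\le\Omega(r)/2$. Iteration gives $\operatorname{osc}(r)\le Cr^{\alpha_0}$, uniformly in $o$. ∎

## Appendix E. Proof of Proposition 3.4

Keep the notation of Appendix D.1. Put $\alpha=\min\{s,1\}$ and $n_*=\lfloor s\rfloor+1\le n_0$. Define
$$\mathsf a(y)=\int_{F_{a,y}\ge0}\operatorname{cof}D^2F_{a,y}(0)\,e^{-|a|^2/2}\,da.$$
By Proposition 3.2, $cI\le\mathsf a(0)\le CI$. By (D.2) and (B.2), $|\mathsf a(y)-\mathsf a(0)|\le C|y|^\alpha$, and (D.1) holds at every $y$.

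**Lemma E.1.** *There is an integer $N>s+1$ such that, for every $o$ and every small dyadic $r$, the function $\tilde g-\mathsf a(0):D^2\phi$ is within $Cr^{s+\delta/2}$ on $B_r$ of a polynomial of degree less than $N$.*

*Proof.* Let $|y|\le r$, $L=\log(1/r)$ and $K=r^{\kappa-1}$, where $\kappa>0$ will be chosen small. The symbol $\lesssim$ hides a factor $C_\kappa r^{-C\kappa}$, with the exponent $C$ independent of $\kappa$. In particular, it hides powers of $L$.

Replace $e^{-|a|^2/2}$ by a smooth truncation $\zeta(a)$ that agrees with it on $|a|\le L$ and is supported in $|a|\le2L$. The error is smaller than every power of $r$. From now on, $|a|\le2L$.

**Step 1: a finite-dimensional model.** Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the Taylor polynomial of degree $n_*+1$ at $0$ times a cutoff. Then $|D^i\phi_1(z)|\le C|z|^{s+2-i}$ for $i\le n_*+1$.

Take smooth cutoffs $\theta_\rho$, for dyadic $\rho\in[r,1]$, supported in $\rho/2\le|z|\le2\rho$ and summing to $1$ on $|z|\ge r$. For multi-indices $|\beta|\le n_*$, put
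$$R_{\beta,\rho}=\frac{\theta_\rho}{\beta!}\,\partial_y^\beta(\phi_1\circ\Phi_y)\big|_{y=0},\qquad R_\beta=\sum_\rho R_{\beta,\rho}.$$
Then
$$\|R_{\beta,\rho}/\omega\|_{C^n}\le C\rho^{s-|\beta|-n}\qquad\text{for }|\beta|+n\le n_*+1.\tag{E.1}$$

Let $S_y+\Gamma_ya$ be the Taylor polynomial in $y$, of degree $n_*$, of the smooth family $(\delta_y\phi_0+v_{O_ya})\circ\Phi_y$. Its coefficients are smooth functions with zero 1-jet at $0$, and $\Gamma_0a=v_a$. Our model for $F_{a,y}$ is
$$G_{a,y}=S_y+\Gamma_ya+\sum_{|\beta|\le n_*}y^\beta R_\beta.$$

We estimate the error. The smooth part has Taylor remainder $O(Lr^{n_*+1}|z|^2)$. For $|z|\ge r$, both the affine part of $\delta_y\phi_1$ and the Taylor remainder of $\phi_1\circ\Phi_y$ are $O(r^{s+1}|z|)$. For $|z|\le r$, both $(\delta_y\phi_1)\circ\Phi_y$ and $\sum y^\beta R_\beta$ are $O(r^s|z|^2)$. Abbreviating $F=F_{a,y}$ and $G=G_{a,y}$, we get
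$$|F-G|\le\mathcal E/2,\qquad\mathcal E(z):=CLr^s\min\{|z|^2,r|z|\}.\tag{E.2}$$
Since each $R_\beta$ vanishes near $0$, we also get
$$D^2F(0)=D^2G(0)+D^2\phi_1(y)+O(Lr^{s+1}).\tag{E.3}$$

A near tie close to the base point makes the determinant small. Indeed, $\|F\|_{C^{2,\alpha}}\le CL$, so Taylor's formula controls the least eigenvalue of $D^2F(0)$. Suppose $F+\mathcal E\ge0$, and $F(z)\lesssim\rho^\alpha|z|^2$ at some $z$ with $0<|z|\le2\rho$. Then
$$|\det D^2F(0)|+|\det D^2G(0)|\lesssim\rho^\alpha.\tag{E.4}$$

Let $X_y$ be the set of $a$ such that $F+\mathcal E\ge0$ and $F(z)\le\mathcal E(z)$ at some $z\ne0$. Sort its elements by the least dyadic $\rho\ge\max\{r,|z|\}$. For each $\rho$, the function $F+\mathcal E$ fails to be $(0,CLr^{s+1}/\rho)$-positive. Lemma B.2 applies after composition with $\Phi_y^{-1}$, so this part of $X_y$ has volume $\lesssim r^{s+1}/\rho$. By (E.4), the integral of either determinant over $X_y$ is $\lesssim r^{s+\alpha}$.

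Let $W$ be the span of the coefficient functions of $G_{a,y}$. Its dimension is at most $C$. Let $W_+$ be the open cone of elements that dominate a positive multiple of $\omega$. For $a\notin X_y$, either neither $F$ nor $G$ is nonnegative, or $G\in W_+$ and $F/2\le G\le2F$. Expanding the determinant with (E.3) therefore gives
$$|\tilde g(y)-\mathsf a(0):D^2\phi_1(y)-J(y)|\lesssim r^{s+\alpha},\qquad J(y):=\int_{G_{a,y}\in W_+}\det D^2G_{a,y}(0)\,\zeta(a)\,da.\tag{E.5}$$
It remains to approximate $J$ by a polynomial.

**Step 2: most slacks are good.** Call a nonnegative function $F$ *good* if it satisfies both of the following.

- **(G1)** $F$ is $(n_*,1/K)$-positive.
- **(G2)** For each $\rho$ and each $\beta$ with $1\le|\beta|\le n_*$, some $a_{\beta,\rho}$ satisfies $|a_{\beta,\rho}|\le K^{|\beta|}$ and $|R_{\beta,\rho}-v_{a_{\beta,\rho}}|\le K^{|\beta|}F$.

We claim that
$$\int_{F_{a,y}\ge0,\ \text{not good}}|\det D^2G_{a,y}(0)|\,\zeta(a)\,da\lesssim r^{s+\delta}.\tag{E.6}$$
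By Lemma B.2, failure of (G1) contributes $\lesssim r^{n_*+1}\le r^{s+1}$.

Suppose (G2) fails for $(\beta,\rho)$, and put $j=|\beta|$. The choice $a_{\beta,\rho}=0$ fails in particular. So at some point of the support of $\theta_\rho$,
$$F(z)\lesssim(r/\rho)^j\rho^s|z|^2\le\rho^\alpha|z|^2,$$
and (E.4) applies. Moreover, by (E.1) and Lemma B.1(2), $F$ is not $(n,\varepsilon)$-positive for $\varepsilon=CK^{-j}\rho^{s-j-n}$, whenever $j+n\le n_*+1$ and $\varepsilon\le1$.

Put $k=n+1$ and $u=r/\rho\le1$. Lemma B.2, or the trivial bound when $\varepsilon$ is not small, shows that the contribution is
$$\lesssim\rho^\alpha(r^j\rho^{s-j-n})^{n+1}=u^{jk}\rho^{\,s+\alpha+(k-1)(s-k)}\qquad\text{for every integer }1\le k\le n_*+2-j.\tag{E.7}$$

If $j\ge s+\delta$, take $k=1$. Since $\delta\le\alpha$, the bound is at most $(u\rho)^{s+\delta}=r^{s+\delta}$.

Otherwise put $\bar k=(s+\delta)/j>1$. In this case $\alpha\ge1-\delta$. Both $\lfloor\bar k\rfloor$ and $\lceil\bar k\rceil$ are admissible in (E.7), because $j(n_*+2-j)\ge n_*+1>s+\delta$. Take the weighted geometric mean of these two bounds, with weights that give $k$ the mean $\bar k$. The variance of $k$ is at most $1/4$. The exponent of $u$ is then $s+\delta$, and that of $\rho$ is at least
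$$s+\alpha+(\bar k-1)(s-\bar k)-\tfrac14\ \ge\ s+1-\delta-s\delta-\tfrac14\ \ge\ s+\delta.$$
Summing over the $O(L)$ pairs $(\beta,\rho)$ proves (E.6).

**Step 3: a partition of the cone.** For $F\in W_+$, put $\|G\|_F=\sup_{z\ne0}|G(z)|/F(z)$. If $\|G-F\|_F\le\frac12$, then $G\in W_+$, and the norms at $F$ and $G$ differ by at most a factor $2$. These norms thus form a slowly varying metric.

By [23, Theorem 1.4.10], there are points $F_i\in W_+$ and a smooth partition of unity $(\chi_i)$ on $W_+$ with the following properties. The supports have bounded overlap, the support of $\chi_i$ lies in $\{\|G-F_i\|_{F_i}\le\frac12\}$, and
$$|D^l\chi_i[G_1,\dots,G_l]|\le C_l\prod_{j}\|G_j\|_{F_i}.$$
The constants depend only on $l$ and $\dim W$.

Write $J=\sum_iJ_i$ by inserting $\chi_i(G_{a,y})$ into the integral. Call $i$ good if $4F_i$ is good. If $a\notin X_y$ and $\chi_i(G_{a,y})\ne0$, then $0\le F_{a,y}\le3F_i$, so goodness of $F_{a,y}$ implies goodness of $i$. By Steps 1 and 2,
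$$\sum_{i\text{ not good}}J_i(y)\lesssim r^{s+\delta}.\tag{E.8}$$

**Step 4: good pieces are smooth.** Fix a good $i$. Let $\mathbf z$ be its nodes from (G1), let $\Pi$ be the corresponding map from Lemma B.1(1), and put $a_\beta=\sum_\rho a_{\beta,\rho}$. Write $D_y(a)=S_y-S_0+(\Gamma_y-\Gamma_0)a$. We change the integration variable in $J_i$ to
$$b=a+\Pi D_y(a)+\sum_{\beta\ne0}y^\beta a_\beta.$$
This map is affine in $a$. Its linear part is $I+O(r)$ and has bounded $y$-derivatives. In the new variable,
$$G_{a,y}=(S_0+R_0+v_b)+\big(D_y(a)-v_{\Pi D_y(a)}\big)+\sum_{\beta\ne0}y^\beta(R_\beta-v_{a_\beta}).$$

Differentiate $l\ge1$ times in $y$, with $b$ fixed. Since $rK\le1$,
$$|\partial_y^la|\le C_lLK^l,\qquad\|\partial_y^l[D_y(a)]\|_{C^{n_*+2}}\le C_lLK^{l-1}.$$
The first term of $G_{a,y}$ is constant in $y$. Lemma B.1(1) and (G1) control the second term, and (G2) controls the third. Thus
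$$\|\partial_y^lG_{a,y}\|_{F_i}\le C_lLK^l.$$

The weight $\det D^2G_{a,y}(0)$ is a polynomial in $(a,y)$ with bounded coefficients. So the $N$th derivatives of the integrand of $J_i$ are at most $C_NL^{C_N}K^N$. They vanish unless $|a|\le2L$ and $G_{a,y}\in\operatorname{supp}\chi_i$. Returning to the variable $a$ and using bounded overlap, we get
$$\sum_{i\text{ good}}|D^NJ_i(y)|\le C_NL^{C_N}K^N\qquad(|y|\le r).$$

By Taylor's formula, every finite partial sum over good $i$ is within $C_NL^{C_N}r^{\kappa N}$ of a polynomial of degree less than $N$. These polynomials are bounded, so the same holds for the full sum.

Choose $\kappa$ so that the factors hidden in $\lesssim$ are $O(r^{-\delta/2})$, and then choose $N>(s+1)/\kappa$. Since $D^2\phi_0$ is a polynomial on $B_r$, (E.5) and (E.8) prove the lemma. ∎

*Completion of the proof of Proposition 3.4.* Since $s'\le\min\{\sigma,s+1\}$, we have $\tilde g\in C^{s'}$. By Lemma E.1, $\mathsf a(0):D^2\phi$ is a polynomial of degree less than $N$, plus $O(r^{s'})$, on $B_r$.

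Solve the constant-coefficient Dirichlet problem for the error term. This gives $\phi=U+O(r^{s'+2})$ on $B_r$, where $U$ is an $\mathsf a(0)$-harmonic function plus a polynomial of degree at most $N+1$.

Let $E(r)$ be the distance in $L^\infty(B_r)$ from $\phi$ to the polynomials of degree at most $N+1$. Interior estimates for polyharmonic functions give
$$E(\theta r)\le C\theta^{N+2}E(r)+Cr^{s'+2}\qquad(0<\theta\le\tfrac12).$$
Since $N>s'$, iteration with a small dyadic $\theta$ gives $E(r)\le Cr^{s'+2}$, uniformly in $o$. For non-integer $s'$, this bound is Campanato's characterization of $C^{s'+2}$ [24]. ∎
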